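\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}

\title{Resilient Sequential Maximization\\ by Learning from Attacks}
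\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sensor scheduling and persistent monitoring, a designer selects $\alpha$ out of $n$ elements at every time step, and an attacker who sees the selection disables $\beta$ of them. For monotone submodular objectives, the known multi-step guarantees vanish as the curvature tends to one, and they can be matched without looking at past attacks. In this paper, we determine what the history of attacks is worth. Let $\Lambda=\alpha/(\alpha-\beta)$, and let the objective be a sum over time of one monotone submodular function. A polynomial-time policy that ignores past attacks can guarantee only an $O(1/\Lambda)$ fraction of the minimax value. We give a policy that learns from them, is valid for every $\beta<\alpha$ and every curvature, and has three properties once the horizon exceeds $\Lambda\,\mathrm{polylog}(n)$. \textit{Optimal ratio}: as $\Lambda$ grows, it guarantees the fraction $(1-o(1))\ln\ln\Lambda/\ln\Lambda$, and improving even the leading constant takes exponentially many evaluations or steps. \textit{Near-optimality with a vanishing surplus}: with $(1+o(1))\alpha$ elements per step it guarantees the fraction $1-\epsilon$, whereas policies that ignore past attacks remain at $o(1)$. \textit{Scalability}: without the surplus, it uses at most $n+1$ evaluations per step. We extend the guarantees to log-determinant sensor scheduling for stable linear systems and, when the attacker can be simulated, to every monotone submodular objective and every horizon.
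\end{abstract}

\section{Introduction}

Many tasks in control and machine learning repeat a selection in the presence of an opponent:
\begin{itemize}
\item \textit{Estimation under jamming}: Which sensors should report at each sampling instant, if a jammer listens to the channel and then blocks most of the reports?~\cite{TJP22}
\item \textit{Persistent surveillance}: Which robots should observe an area in each period, if an opponent blinds some of them after seeing the deployment?~\cite{ZTPT}
\item \textit{Environmental monitoring}: Which locations should be sampled each day, if the most informative samples may be lost?~\cite{KMGG}
\end{itemize}
Tzoumas, Jadbabaie, and Pappas~\cite{TJP18,TJP22} modeled such tasks by the game
\begin{equation}\label{eq:game}
f^\star=\max_{\substack{\cA_1\subseteq\cV_1\\|\cA_1|=\alpha_1}}\;\min_{\substack{\cB_1\subseteq\cA_1\\|\cB_1|\le\beta_1}}\cdots\max_{\substack{\cA_T\subseteq\cV_T\\|\cA_T|=\alpha_T}}\;\min_{\substack{\cB_T\subseteq\cA_T\\|\cB_T|\le\beta_T}} f(\cA_1\setminus\cB_1,\ldots,\cA_T\setminus\cB_T).
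\end{equation}
They sought a scalable algorithm that tolerates any number of removals, adapts to the removals it has observed, and provably approximates $f^\star$. For a monotone submodular $f$ with curvature $\kappa_f\in[0,1]$, their algorithm guarantees $(1-\kappa_f)^4f^\star$.

This bound leaves two matters open. First, it is zero as soon as one useful element is redundant given the others, and redundancy is what makes a system resilient. Second, it shows no benefit from adaptation. Indeed, $f(\cS)$ lies between $(1-\kappa_f)\sum_{u\in\cS}f(u)$ and $\sum_{u\in\cS}f(u)$, so always selecting the $\alpha_t$ most valuable single elements already guarantees $(1-\kappa_f)f^\star$.

The one-step literature does not settle either matter. Constant factors are known for $\beta=o(\sqrt\alpha)$~\cite{OSU} and $\beta=o(\alpha/\log^3\alpha)$~\cite{BMSC}. For larger $\beta$, the published bounds we know either depend on curvature or a related parameter, or decay like $1/(\beta+1)$ or $1/(\alpha-\beta)$~\cite{OSU,TGJP,BZC}; see also the survey~\cite{DGS}. Deletion-robust summaries achieve constant factors by keeping a multiple of $\beta$ elements~\cite{MBNTC,DFLNZ}. Online approximation algorithms carry an offline ratio over to repeated play, against an opponent who does not see the current selection~\cite{SG,KKL}.

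In this paper, we show that repeated play in eq.~\eqref{eq:game} admits an approximation factor exponentially better than the best offline factor. The offline problem is hard because groups of mutually redundant elements can be hidden from any efficient search. An attacker can profit from such a group only by leaving it as the set of survivors, and this shows the group to the designer.

\para{Contributions} Let $\Lambda=\alpha/(\alpha-\beta)$, and consider first $f=\sum_t g(\cA_t\setminus\cB_t)$, where $g$ is any monotone submodular function.
\begin{itemize}
\item (\textit{Algorithm}) We give a policy that guarantees $(1-o(1))\frac{\ln\ln\Lambda}{\ln\Lambda}f^\star$ in expectation against every attacker. With $(1+o(1))\alpha$ elements per step, it guarantees $(1-\epsilon)f^\star$ (Theorem~\ref{th:main}).
\item (\textit{Optimality}) The first ratio is optimal, including its leading constant, and the number of extra elements in the second is of optimal order. Without the history of attacks, the two ratios drop to $O(1/\Lambda)$ and $o(1)$ (Theorem~\ref{th:lower}).
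\item (\textit{Objectives coupled across time}) Both guarantees hold for log-determinant sensor scheduling, up to a factor that depends only on the plant (Proposition~\ref{pr:kalman}). Against attackers that can be simulated, the first guarantee holds for all monotone submodular $f$ and all $T\ge1$, and the second becomes $1/2-\epsilon$ (Theorem~\ref{th:general}).
\end{itemize}

We build on several known ideas. The cycle of sampling, finding a violation, and reweighting is due to Clarkson~\cite{Cl}, and capped multiplicative weights appear in~\cite{WK}. Our sampling bound is a compression argument in the sense of Littlestone and Warmuth~\cite{LW}. The sharp lower bound uses the matroids of Balcan and Harvey~\cite{BH}, and the $O(1/\Lambda)$ bound adapts the hidden-set construction of Svitkina and Fleischer~\cite{SF}. The passage from one step to many in Theorem~\ref{th:general} follows the local greedy analysis of~\cite{FNW}. Limiting an adversary's computation goes back, in coding theory, to Lipton~\cite{Li}.

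\para{Notation} Sets are written in calligraphic type. We write $g(\cU\mid\cW)=g(\cU\cup\cW)-g(\cW)$ and omit braces around single elements. For a vector $y$, we write $y(\cU)=\sum_{u\in\cU}y_u$. Set functions are accessed by evaluation, and arithmetic operations have unit cost.

\section{Resilient Sequential Maximization with Observed Attacks}

We state the problem, and then the two settings in which attacks are informative.

\begin{definition}[Polymatroid function]
A function $g:2^\cV\to\mathbb R$ is a \emph{polymatroid function} if $g(\emptyset)=0$ and $g(u\mid\cU)\ge g(u\mid\cW)\ge0$ for all $u\in\cV$ and $\cU\subseteq\cW\subseteq\cV$. That is, $g$ is normalized, non-decreasing, and submodular.
\end{definition}

\begin{problem}[Resilient sequential submodular maximization~\cite{TJP18}]\label{pr:main}
Given are disjoint finite sets $\cV_1,\ldots,\cV_T$, a polymatroid function $f$ on their union, and integers $0\le\beta_t<\alpha_t\le|\cV_t|$. At step $t$, the designer selects $\cA_t\subseteq\cV_t$ with $|\cA_t|\le\alpha_t$. The attacker then removes $\cB_t\subseteq\cA_t$ with $|\cB_t|\le\beta_t$, and the designer observes $\cB_t$. The designer's payoff is $f(\cA_1\setminus\cB_1,\ldots,\cA_T\setminus\cB_T)$, the value of the union of the survivors.
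\end{problem}

A \emph{policy} is a possibly randomized rule for the designer. Its \emph{ratio} is its expected payoff divided by the value $f^\star$ in eq.~\eqref{eq:game}. Unless stated otherwise, the attacker knows $f$ and the policy, has unlimited computing power, and sees the realized set $\cA_t$. Randomization therefore cannot raise the guaranteed payoff above $f^\star$. A policy with \emph{surplus} $s$ may select $\alpha_t+s$ elements at step $t$, and is still compared with the same $f^\star$.

In the first setting, the steps resemble each other, so past attacks bear on the present step.

\begin{definition}[Stationary instance]\label{def:stat}
An instance of Problem~\ref{pr:main} is \emph{$\nu$-stationary}, for $\nu\ge1$, if each $\cV_t$ is a copy of one $n$-element set $\cV$, if $\alpha_t=\alpha$ and $\beta_t=\beta$ for all $t$, and if the designer can evaluate a polymatroid function $g$ on $\cV$ such that
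\begin{equation}\label{eq:stat}
\frac1\nu\sum_{t=1}^Tg(\cS_t)\le f(\cS_1,\ldots,\cS_T)\le\sum_{t=1}^Tg(\cS_t)\qquad\text{for all }\cS_1,\ldots,\cS_T\subseteq\cV.
\end{equation}
\end{definition}

The number $\nu$ limits the redundancy between different steps. Within a step, the redundancy is unrestricted. For $\nu=1$, the designer collects the reward $g(\cA_t\setminus\cB_t)$ at each step.

In the second setting, $f$ is arbitrary, but the designer can rehearse attacks.

\begin{definition}[Attack model]
An \emph{attack model} is a procedure that receives the instance, the past selections and removals, and a candidate set $\cA_t$. Using fresh random bits, it returns a removal of at most $\beta_t$ elements.
\end{definition}

\section{Adaptive Algorithm for Problem~\ref{pr:main}}

Algorithm~\ref{alg} addresses stationary instances, and serves as a subroutine for general ones. Put $m=\alpha-\beta$ and
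\[
g^\star=\max_{|\cA|=\alpha}\;\min_{|\cB|\le\beta}g(\cA\setminus\cB),
\]
and let $\cO$ attain the maximum. Thus, any $m$ elements of $\cO$ have value at least $g^\star$.

\subsection{Intuition behind Algorithm~\ref{alg}}

\paragraph{A successful attack marks a set that $\cO$ mostly avoids} Suppose the survivors $\cS$ have small value, and let $\cF$ consist of all elements that add little to $\cS$. Any $m$ elements of $\cF$ have small value, so $\cO$ has fewer than $m$ elements in $\cF$. The algorithm responds by halving the selection probabilities on $\cF$.

\paragraph{Sampling makes the marked set large} Halving is useful only if $\cF$ carries a fair share of the probability. A set $\cS$ of small value is nearly spanned by a few of its elements. There are few choices for those elements, so a random selection is unlikely to contain any such $\cS$ whose marked set carries little probability. This count is the source of the factor $\ln\ln\Lambda/\ln\Lambda$.

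\paragraph{Many successful attacks identify a safe set} The probabilities need not concentrate on $\cO$, and attacks may keep succeeding. If they do, then every element outside a core $\cC$ of least-marked elements has been marked often. This limits how much of the value of $\cO$ can lie outside $\cC$, and so $\cC$ is resilient. When a surplus is available, a small reserve $\cR$ makes up almost all of the remaining loss.

\begin{algorithm}[t]
\caption{Learning from attacks.}\label{alg}
\begin{algorithmic}[1]
\Require A stationary instance; reals $c,\eta,\gamma,\zeta\in(0,1)$; integers $\mu\ge m$ and $N\ge0$, with $k:=\beta+\mu\le n$.
\Ensure One selection per step, until $T$ steps have been played.
\State $M\gets\lceil 7k\ln(en/k)/(\gamma\mu)\rceil$;\quad $v\gets m\cdot\big(\text{the $(\beta+1)$-th largest of the values }g(u)\big)$
\Loop
\State $y_u\gets k/n$ and $z_u\gets0$ for all $u\in\cV$
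\While{fewer than $M$ sets have been recorded in this epoch}\label{l:while}
\State draw $\cA$ from $y$ by dependent rounding; play $\cA$ and observe $\cB$
\State $\cS\gets$ any $\mu$ elements of $\cA\setminus\cB$;\quad $\cF\gets\{u\in\cV:g(u\mid\cS)\le\eta v/m\}$
\If{$g(\cS)<cv$ and $y(\cF)\ge\gamma\mu$}
\State record $\cF$; for all $u\in\cF$, set $z_u\gets z_u+1$ and $y_u\gets y_u/2$
\State $y_u\gets\min\{1,\lambda y_u\}$ for all $u\in\cV$, with $\lambda>0$ chosen to restore $y(\cV)=k$
\EndIf
\EndWhile\label{l:endwhile}
\State $\cC\gets$ the $k$ elements with the smallest $z_u$\label{l:core}
\State $\cR\gets$ a maximal subset of $\cV\setminus\cC$ with $|\cR|\le N$ and $g(\cW)\ge v|\cW|/(2\mu)$ for all $\cW\subseteq\cR$\label{l:reserve}
\State play $\cC\cup\cR$ at each step, until its survivors have value less than $cv$\label{l:commit}
\State $v\gets(1-\zeta)v$\label{l:lower}
\EndLoop
\end{algorithmic}
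\end{algorithm}

\subsection{Description of steps in Algorithm~\ref{alg}}

Each pass through the outer loop is an \emph{epoch}. It uses a guess $v$ of $g^\star$, and aims at the reward $cv$ per step. Without surplus, the parameters are $\mu=m$ and $N=0$, so that $k=\alpha$ and $\cR=\emptyset$.

\setcounter{paragraph}{0}
\paragraph{Learning (lines~\ref{l:while}--\ref{l:endwhile})} Given $y\in[0,1]^\cV$ with integer sum $k$, dependent rounding~\cite{Sr} returns in linear time a random set $\cA$ such that
\begin{equation}\label{eq:round}
|\cA|=k,\qquad \Pr(\cU\subseteq\cA)\le\prod_{u\in\cU}y_u\quad\text{for all }\cU\subseteq\cV.
\end{equation}
The algorithm updates $y$ only when the attack succeeds and the marked set is heavy.

\paragraph{Construction of the core and reserve (lines~\ref{l:core}--\ref{l:reserve})} The reserve is built in one pass over $\cV\setminus\cC$, by adding each element that preserves the stated conditions. Each test minimizes the submodular function $g(\cW)-v|\cW|/(2\mu)$, which takes polynomial time~\cite{GLS}.

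\paragraph{Commitment (lines~\ref{l:commit}--\ref{l:lower})} We will show that a successful attack on $\cC\cup\cR$ proves $v>g^\star$. The guess is lowered only then.

\section{Performance Guarantees for Algorithm~\ref{alg}}

\subsection{Attack intensity}

Our bounds depend on the attack through one number, which takes the place of curvature.

\begin{definition}[Attack intensity]
The \emph{attack intensity} is $\Lambda=\max_t\alpha_t/(\alpha_t-\beta_t)$, the number of selected elements per survivor. We put
\[
\rho(\Lambda)=\frac{\ln\ln(16\Lambda)}{\ln(16\Lambda)}.
\]
\end{definition}

The factor $16$ makes $\rho$ positive and decreasing for $\Lambda\ge1$. As $\Lambda\to\infty$, we have $\rho(\Lambda)\sim\ln\ln\Lambda/\ln\Lambda$.

\subsection{Performance analysis for Algorithm~\ref{alg}}

\begin{theorem}[Performance of Algorithm~\ref{alg}]\label{th:main}
There is an absolute constant $C_0$ such that the following holds for every $\epsilon\in(0,1)$ and every $\nu$-stationary instance with $T\ge C_0\epsilon^{-2}\Lambda\ln^3(2n)$.
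\begin{enumerate}
\item \emph{(Approximation performance)} In each case below, the parameters can be set so that the ratio is at least $r/\nu$ against every attacker:
\begin{enumerate}
\item[(a)] $r=\rho(\Lambda)/300$, with no surplus;
\item[(b)] $r=(1-\epsilon)\rho(\Lambda)$, with no surplus, if $\Lambda$ exceeds a threshold that depends only on $\epsilon$;
\item[(c)] $r=1-\epsilon$, with surplus at most $C_0m/(\epsilon\rho(\Lambda))$. If this budget covers all of $\cV$, the policy simply selects $\cV$.
\end{enumerate}
\item \emph{(Running time)} After $n$ initial evaluations, each step takes at most $n+1$ evaluations of $g$ and $O(n\log n)$ other operations. Case (c) also takes $O(n\epsilon^{-1}\ln(2m))$ submodular minimizations in total.
\end{enumerate}
\end{theorem}

For a general instance, the designer runs Algorithm~\ref{alg} in simulation before each step, on the marginal value of $f$ given the survivors so far. It then plays one of the simulated selections, chosen uniformly at random.

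\begin{theorem}[Arbitrary objectives and horizons]\label{th:general}
Consider any instance of Problem~\ref{pr:main}, with $n=\max_t|\cV_t|$, and any finite list of attack models. Let $r$ be as in any of the cases (a)--(c) of Theorem~\ref{th:main}; in case (c), the surplus at step $t$ is computed from $\alpha_t$ and $\beta_t$. There is a policy with ratio at least $r/(1+r)$ against every model in the list. It calls each model $O(\epsilon^{-2}\Lambda\ln^3(2n))$ times per step, and otherwise runs in polynomial time.
\end{theorem}

The list may contain all programs of length $O(\log n)$, each stopped after a fixed polynomial time. The policy then runs in polynomial time, and need not know which of these programs it faces.

\subsection{Limits of efficient policies}

A policy \emph{ignores the history} if its selections do not depend on the observed removals.

\begin{theorem}[Matching lower bounds]\label{th:lower}
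Fix positive integers $\Lambda$ and $\sigma$ with $K:=(\Lambda+\sigma-1)/\sigma\ge16$. There is $\chi>0$ such that the following holds for all large $m$, with $\alpha=\Lambda m$ and $\beta=\alpha-m$. Consider any policy with surplus $(\sigma-1)m$ that evaluates $g$ at most $e^{\chi m}$ times. In each case below, some attacker holds the policy to the stated ratio on a $1$-stationary instance in which $g$ is a matroid rank function on $O_{\Lambda,\sigma}(m)$ elements.
\begin{enumerate}
\item If $T\le e^{\chi m}$, the ratio is at most $\sigma\,(\ln\ln K+9)/\ln K$. Here the attacker is an attack model, and the bound persists if the policy may call it $e^{\chi m}$ times.
\item If the policy ignores the history, or if $T\le K/10$, the ratio is at most $80/K$.
\end{enumerate}
\end{theorem}

\para{The optimal ratio} Without surplus, $\sigma=1$ and $K=\Lambda$. By Theorems~\ref{th:main} and~\ref{th:lower}, the best polynomial-time ratio on $1$-stationary instances with long horizons is
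\[
(1+o(1))\,\frac{\ln\ln\Lambda}{\ln\Lambda}\qquad(\Lambda\to\infty).
\]
By Theorem~\ref{th:general}, this is also the best ratio for general instances when the attacker is available as a black box.

\para{The value of the history} Policies that ignore the history have ratio $O(1/\Lambda)$. On $1$-stationary instances, these include the algorithm of~\cite{TJP18,TJP22}, because the marginal values that it consults do not depend on past removals. The gain from the history is computational: with unlimited computation, the designer could play $\cO$ at every step. Part 2 of Theorem~\ref{th:lower} also shows that the horizon in Theorem~\ref{th:main} must grow linearly with $\Lambda$. Its case $T=1$ shows that Theorem~\ref{th:general} fails without an assumption on the attacker.

\para{The value of a surplus} The budget in case (c) is $\big(1+O(1/(\epsilon\Lambda\rho(\Lambda)))\big)\alpha$, which is $(1+o(1))\alpha$ for fixed $\epsilon$ as $\Lambda\to\infty$. With the same budget, the ratio of a policy that ignores the history still tends to zero. Moreover, if $\sigma=o(1/\rho(\Lambda))$, then $\ln K\sim\ln\Lambda$ and the bound in part 1 tends to zero. Hence a surplus of order $m\ln\Lambda/\ln\ln\Lambda$ is necessary for any constant ratio, and sufficient for ratio $1-\epsilon$.

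\section{Application to Sensor Scheduling}

We now give an objective that is coupled across time and satisfies Definition~\ref{def:stat}.

\para{Setup} Consider a stable plant $x_{t+1}=\Phi x_t+w_t$, driven by independent Gaussian noise with covariance $W\succ0$ and started in its stationary distribution, whose covariance is $\Sigma$. Sensor $u$ measures $C_ux_t$ in independent Gaussian noise with covariance $N_u\succ0$. Let $\Gamma$ be the covariance of $(x_1,\ldots,x_T)$, and put
\[
H(\cS)=\sum_{u\in\cS}C_u^\top N_u^{-1}C_u,\qquad H=\mathrm{diag}\big(H(\cS_1),\ldots,H(\cS_T)\big).
\]
The surviving measurements reduce the log-determinant of the error covariance of the whole trajectory by
\begin{equation}\label{eq:logdet}
f(\cS_1,\ldots,\cS_T)=\ln\det(\Gamma^{-1}+H)-\ln\det\Gamma^{-1}.
\end{equation}
This batch estimation criterion is among those that motivate~\cite{TJP22}. Both $f$ and $g(\cS)=\ln\det(I+\Sigma^{1/2}H(\cS)\Sigma^{1/2})$ are polymatroid functions, by the submodularity of the log-determinant~\cite{SCL}.

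\begin{proposition}\label{pr:kalman}
Let $\varphi=\|\Sigma^{-1/2}\Phi\Sigma^{1/2}\|_2$. Then $\varphi<1$, and $f$ and $g$ satisfy ineq.~\eqref{eq:stat} with $\nu=(1+\varphi)/(1-\varphi)$.
\end{proposition}

\para{Result} Over long horizons, Algorithm~\ref{alg} has ratio $\Omega((1-\varphi)\rho(\Lambda))$ against every jammer. With the surplus, it has ratio $(1-\epsilon)(1-\varphi)/(1+\varphi)$. Neither bound depends on the sensors' accuracy or overlap. In contrast, if two scalar sensors are identical and their noise tends to zero, then $\kappa_f\to1$, and the bound $(1-\kappa_f)^4$ tends to zero.

\section{Concluding Remarks \& Future Work}

Observed attacks change the approximability of resilient submodular maximization. They raise the best ratio from $O(1/\Lambda)$ to $(1+o(1))\ln\ln\Lambda/\ln\Lambda$, and from $o(1)$ to $1-\epsilon$ when the budget grows by a vanishing fraction. These separations are asymptotic in $\Lambda$; we have neither optimized the constants nor tested the algorithm numerically. It remains open to find the best dependence on $\nu$, the exact ratio at each fixed $\Lambda$, and analogous results for non-submodular objectives, such as the LQG cost considered in~\cite{TJP18}.

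\appendices

\section{Notation}

A polymatroid function is subadditive, and satisfies
\begin{equation}\label{eq:basic}
g(\cU)\le g(\cW)+\sum_{u\in\cU}g(u\mid\cW)\qquad\text{for all }\cU,\cW\subseteq\cV.
\end{equation}
An epoch is \emph{complete} if it reaches line~\ref{l:core} of Algorithm~\ref{alg}. For a complete epoch, let $p_u=z_u/M$ be the fraction of its recorded sets that contain $u$, and let $\pi=\max_{u\in\cC}p_u$. By the choice of $\cC$, we have $p_u\ge\pi$ for all $u\notin\cC$.

\section{Preliminary Lemmas}

Lemma~\ref{lem:sample} shows that successful attacks are usually recorded. Lemmas~\ref{lem:weights} and~\ref{lem:freq} describe a complete epoch, and Lemmas~\ref{lem:core} and~\ref{lem:reserve} show that it yields a resilient set.

\begin{lemma}\label{lem:sample}
Let $\theta>0$ and $\xi\in(0,1]$, and put $\cF(\cS)=\{u:g(u\mid\cS)\le\theta\}$. Let $\cA$ satisfy eq.~\eqref{eq:round}, where $y(\cV)=k$ and $\mu\le k\le\Lambda\mu$. The probability that $\cA$ contains a set $\cS$ with
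\[
|\cS|=\mu,\qquad g(\cS)\le\xi\mu\theta,\qquad y(\cF(\cS))\le\gamma\mu
\]
is at most
\begin{equation}\label{eq:delta}
\delta:=\Big[e\gamma\Big(\frac{e\Lambda}{\gamma\xi}\Big)^{\xi}\Big]^{\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Given such an $\cS$, start from $\cG=\emptyset$, scan $\cS$, and add $u$ to $\cG$ whenever $g(u\mid\cG)>\theta$. Then $j:=|\cG|\le\xi\mu$. By submodularity, $\cS\subseteq\cF(\cG)\subseteq\cF(\cS)$. Hence $\cA$ contains a $j$-element set $\cG$ with $y(\cF(\cG))\le\gamma\mu$, together with $\mu-j$ elements of $\cF(\cG)\setminus\cG$.

For any $\cX$, the sum of $\prod_{u\in\cU}y_u$ over the $j$-element subsets $\cU$ of $\cX$ is at most $y(\cX)^j/j!$. A union bound and eq.~\eqref{eq:round} therefore bound the probability by
\[
\sum_{0\le j\le\xi\mu}\frac{k^j}{j!}\,\frac{(\gamma\mu)^{\mu-j}}{(\mu-j)!}
\le(e\gamma)^\mu\sum_{0\le j\le\xi\mu}\frac{(k/\gamma)^j}{j!}
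\le(e\gamma)^\mu\Big(\frac{ek}{\gamma\xi\mu}\Big)^{\xi\mu}\le\delta.
\]
The first inequality uses $\mu^i/i!\le e^\mu$. The second uses $\sum_{j\le b}x^j/j!\le(x/b)^b\sum_jb^j/j!=(ex/b)^b$, which holds for $0<b\le x$.
\end{proof}

\begin{lemma}\label{lem:weights}
In a complete epoch, $p(\cC)\ge\gamma\mu/2$.
\end{lemma}

\begin{proof}
Consider the update for one recorded set $\cF$. Let $y$, $\tilde y$, and $y'$ be the vectors before halving, after halving, and after rescaling. All their entries are positive. The number $s_u=\ln(\lambda\tilde y_u/y'_u)$ is non-negative, and is positive only if $y'_u=1$. Since $|\cC|=y'(\cV)=k$,
\[
\sum_{u\in\cC}\ln\frac{y'_u}{\tilde y_u}\ge k\ln\lambda-s(\cV)=\sum_{u\in\cV}y'_u\ln\frac{y'_u}{\tilde y_u}\ge\sum_{u\in\cV}(y'_u-\tilde y_u)=\frac{y(\cF)}2\ge\frac{\gamma\mu}2.
\]
Thus the update increases $\sum_{u\in\cC}\ln y_u$ by at least $\gamma\mu/2-|\cC\cap\cF|\ln2$. This sum starts at $-k\ln(n/k)$ and is never positive. Adding over the $M$ updates gives
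\[
z(\cC)\ln2\ge M\gamma\mu/2-k\ln(n/k)\ge\tfrac5{14}M\gamma\mu.
\]
The lemma follows, since $5/(14\ln2)>1/2$.
\end{proof}

\begin{lemma}\label{lem:freq}
Consider a complete epoch with $0<v\le g^\star$, and a positive integer $J$ with $Jc+\eta\le1$. Let $\cH$ be the union of $J$ recorded sets of the epoch, drawn independently and uniformly. Then, for every outcome of the draw,
\begin{equation}\label{eq:union}
g(\cU)<(Jc+\eta)v\ \text{ for all }\cU\subseteq\cH\text{ with }|\cU|\le m,\qquad\text{and}\qquad|\cO\cap\cH|<m.
\end{equation}
Moreover,
\begin{equation}\label{eq:pi}
\pi\ge\frac\gamma2-\frac m{J\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cW$ be the union of the $J$ sets $\cS$ that produced the drawn sets. Then $g(\cW)<Jcv$, and $g(u\mid\cW)\le\eta v/m$ for all $u\in\cH$. Ineq.~\eqref{eq:basic} gives the first part of~\eqref{eq:union}. The second part follows, because any $m$ elements of $\cO$ have value at least $v$.

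Next, since $(1-x)^J\le1/(1+Jx)$ on $[0,1]$,
\begin{equation}\label{eq:q}
\Pr(u\in\cH)=1-(1-p_u)^J\ge\frac{Jp_u}{1+Jp_u}\ge\frac{\min\{p_u,\pi\}}{\pi+1/J}.
\end{equation}
Summing over $\cO$ and using~\eqref{eq:union} gives $\sum_{u\in\cO}\min\{p_u,\pi\}\le m(\pi+1/J)$. Add $\mu-m$ arbitrary elements to $\cO$ to obtain a $k$-element set $\cX$. The set $\cC$ carries the $k$ smallest of the numbers $\min\{p_u,\pi\}$, and on $\cC$ they equal $p_u$. By Lemma~\ref{lem:weights},
\[
\frac{\gamma\mu}2\le p(\cC)\le\sum_{u\in\cX}\min\{p_u,\pi\}\le m\Big(\pi+\frac1J\Big)+(\mu-m)\pi=\mu\pi+\frac mJ.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:core}
Let $\mu=m$, and suppose that some positive integer $J$ satisfies
\begin{equation}\label{eq:cond}
(J+1)c+\eta+\frac2{J\gamma}\le1.
\end{equation}
In a complete epoch with $0<v\le g^\star$, we have $g(\cC\setminus\cB)\ge cv$ whenever $|\cB|\le\beta$.
\end{lemma}

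\begin{proof}
Put $q=1-2/(J\gamma)>0$. By ineq.~\eqref{eq:pi}, $1+J\pi\ge J\gamma/2$. By ineq.~\eqref{eq:q}, each $u\notin\cC$ then lies in $\cH$ with probability at least $q$.

Choose $\cP\subseteq\cO\setminus\cB$ with $|\cP|=m$, and list $\cU=\cP\setminus\cC$ as $u_1,u_2,\ldots$. By submodularity,
\[
g(\cU\cap\cH)\ge\sum_{i:\,u_i\in\cH}g(u_i\mid\{u_1,\ldots,u_{i-1}\}).
\]
Taking expectations, and using~\eqref{eq:union} and~\eqref{eq:cond}, we get
\[
q\,g(\cU)\le\E\, g(\cU\cap\cH)\le(Jc+\eta)v\le(q-c)v\le q(1-c)v.
\]
Therefore $g(\cC\setminus\cB)\ge g(\cP\cap\cC)\ge g(\cP)-g(\cU)\ge cv$.
\end{proof}

\begin{lemma}\label{lem:reserve}
Let $c=1-\zeta$, $\eta=\zeta$, $\mu\ge4m/(\zeta\gamma)$, and $N=3\mu$. In a complete epoch with $0<v\le g^\star$, we have $g((\cC\cup\cR)\setminus\cB)\ge cv$ whenever $|\cB|\le\beta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:freq} with $J=1$ gives $\pi\ge\gamma/4$ and $p(\cO)<m$. Hence
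\[
d:=|\cO\setminus\cC|\le4m/\gamma\le\zeta\mu.
\]
If $m$ elements of $\cO\cap\cC$ survive, their value is at least $v$, and we are done. Otherwise $|\cB\cap\cC|>(\alpha-d)-m=\beta-d$, and so $|\cB\cap\cR|<d$. Put $\omega=v/(2\mu)$. If $|\cR|=3\mu$, then $g(\cR\setminus\cB)\ge2\mu\omega=v$, and we are again done.

Suppose then that $|\cR|<3\mu$, and let $\cU=\cO\setminus(\cC\cup\cR)$. The function $h(\cW)=g(\cW)-\omega|\cW|$ is submodular, and is non-negative on the subsets of $\cR$. Since $\cR$ is maximal, each $u\in\cU$ has a set $\cW_u\subseteq\cR$ with $h(\cW_u\cup\{u\})<0$. Form the union of the sets $\cW_u\cup\{u\}$ one at a time. Each new set meets the previous union in a subset of $\cR$. By submodularity, $h$ therefore decreases at each stage. With $\cW=\bigcup_{u\in\cU}\cW_u$, this proves $h(\cW\cup\cU)\le0$. Consequently,
\[
g(\cU\mid\cW\setminus\cB)\le g(\cW\cup\cU)-g(\cW\setminus\cB)\le\omega\big(|\cU|+|\cW\cap\cB|\big)\le2d\omega\le\zeta v.
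\]
The set $\cY=(\cC\cup\cR)\setminus\cB$ contains $\cW\setminus\cB$, and $\cY\cup\cU$ contains $\cO\setminus\cB$. Hence $g(\cY)\ge g(\cO\setminus\cB)-g(\cU\mid\cY)\ge(1-\zeta)v$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

\subsection{Proof of part 1 (approximation performance)}

We first bound the ratio for any parameters that meet the hypotheses of Lemma~\ref{lem:core} or of Lemma~\ref{lem:reserve}. Let $\xi$ satisfy $cm/(\eta\mu)\le\xi\le1$, and let $\delta$ be as in eq.~\eqref{eq:delta}. Note that $k/\mu=1+\beta/\mu\le\Lambda$.

An attacker who minimizes $g$ at each step shows that $f^\star\le Tg^\star$. We may thus assume $g^\star>0$. Let $s$ be the $(\beta+1)$-th largest of the values $g(u)$. Selecting the $\alpha$ most valuable elements shows $g^\star\ge s$. Removing the $\beta$ most valuable elements of $\cO$ shows $g^\star\le ms$.

The guess $v$ starts at $ms$. By Lemma~\ref{lem:core} or~\ref{lem:reserve}, an epoch with $v\le g^\star$ never reaches line~\ref{l:lower}. Hence $v\ge(1-\zeta)g^\star$ throughout, and there are at most $2+\zeta^{-1}\ln m$ epochs.

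A step with reward below $cv$ is of one of three kinds: it records a set; it ends an epoch; or it is a learning step with $g(\cS)<cv$ and $y(\cF)<\gamma\mu$. The first two kinds account for at most
\[
T_0=(M+1)(2+\zeta^{-1}\ln m)
\]
steps. Given the past, a step is of the third kind with probability at most $\delta$, by Lemma~\ref{lem:sample} with $\theta=\eta v/m$. That lemma covers all subsets of $\cA$ at once, so this holds for every attacker. For $T\ge T_0/\zeta$, ineq.~\eqref{eq:stat} now gives
\begin{equation}\label{eq:ratio}
\E\,f(\cA_1\setminus\cB_1,\ldots,\cA_T\setminus\cB_T)\ge\frac{c\,(1-\zeta)(1-\delta-\zeta)}\nu\,f^\star.
\end{equation}

We next choose the parameters. Put $\zeta=\epsilon/100$, $\ell=\ln(16\Lambda)$, and $\rho=\rho(\Lambda)=(\ln\ell)/\ell$. Then $\ln\ell\ge1$ and $\sqrt\ell\le1/\rho$. In cases (a) and (c), take
\[
\gamma=1/(8\sqrt\ell),\qquad\xi=\rho/6.
\]
With this choice, $e\Lambda/(\gamma\xi)\le3e\cdot e^\ell\cdot\ell^{3/2}\le e^{3\ell}$ and $e^{3\ell\xi}=\sqrt\ell$. Hence $\delta\le(e/8)^\mu\le2^{-\mu}$.

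\paragraph*{Case (a)} Take $\mu=m$, $N=0$, $\eta=1/4$, $c=\rho/136$, and $J=\lceil32\sqrt\ell\rceil$. Then $c/\eta\le\xi$. Ineq.~\eqref{eq:cond} holds, since $2/(J\gamma)\le1/2$ and $(J+1)c\le34\sqrt\ell\,c\le1/4$. The numerator in ineq.~\eqref{eq:ratio} is at least $0.99\cdot0.49\,\rho/136\ge\rho/300$.

\paragraph*{Case (b)} Take $\mu=m$, $N=0$, and
\[
\gamma=\ell^{\zeta-1},\qquad\xi=(1-2\zeta)\rho,\qquad\eta=1-\zeta,\qquad c=\eta\xi,\qquad J=\lceil\ell^{1-\zeta/2}\rceil.
\]
Let $\Lambda\to\infty$ with $\zeta$ fixed. Then $(J+1)c\to0$ and $J\gamma\to\infty$, so ineq.~\eqref{eq:cond} eventually holds. Also, $\Lambda^\xi\le\ell^{1-2\zeta}$ and $(e/(\gamma\xi))^\xi\to1$. The bracket in eq.~\eqref{eq:delta} is therefore at most $(e+o(1))\ell^{-\zeta}$, so eventually $\delta\le\zeta$, for all $m\ge1$. The numerator in ineq.~\eqref{eq:ratio} is then at least $(1-6\zeta)\rho\ge(1-\epsilon)\rho$.

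\paragraph*{Case (c)} Take $c=1-\zeta$, $\eta=\zeta$, $\mu=\lceil32m/(\zeta\rho)\rceil$, and $N=3\mu$. The surplus is at most $4\mu=O(m/(\epsilon\rho))$. If the budget covers $\cV$, then selecting $\cV$ earns at least $g^\star$ at each step. Otherwise $k\le n$. We have $\mu\ge4m/(\zeta\gamma)$, as Lemma~\ref{lem:reserve} requires, and $cm/(\eta\mu)\le\rho/32\le\xi$. Since $\delta\le2^{-\mu}\le\zeta$, the numerator in ineq.~\eqref{eq:ratio} is at least $1-4\zeta\ge1-\epsilon$.

In all cases, $1/\gamma\le8\ell$. Since $\Lambda\le n$, it follows that $T_0/\zeta=O(\epsilon^{-2}\Lambda\ln^3(2n))$. \hfill$\blacksquare$

\subsection{Proof of part 2 (running time)}

A learning step evaluates $g$ at $\cS$ and at the sets $\cS\cup\{u\}$. A step in line~\ref{l:commit} evaluates it once. The number $\lambda$ and the set $\cC$ are found by sorting. When $N>0$, line~\ref{l:reserve} takes at most $n$ submodular minimizations in each of the $O(\epsilon^{-1}\ln(2m))$ epochs. \hfill$\blacksquare$

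\section{Proof of Theorem~\ref{th:general}}

Let $\cY_t$ be the union of the survivors of steps $1,\ldots,t$, with $\cY_0=\emptyset$. The function $g_t=f(\,\cdot\mid\cY_{t-1})$ is a polymatroid function on $\cV_t$. Let $g_t^\star$ be its one-step max-min value for $\alpha_t$ and $\beta_t$.

Fix the actual history before step $t$. Define a combined attacker that, given $\cA$, calls every model on this history and $\cA$, and returns the removal with the smallest $g_t(\cA\setminus\cB)$. Let $\psi(\cA)$ be the expectation of this smallest value. Simulate Algorithm~\ref{alg} on $g_t$ against the combined attacker for $\lceil C_0\epsilon^{-2}\Lambda\ln^3(2n)\rceil$ steps. Let $\cA_t$ be the selection at a uniformly random simulated step.

The proof of Theorem~\ref{th:main} uses $\Lambda$ and $n$ only as upper bounds on $\alpha/m$ and $|\cV|$, with $\Lambda\le n$. It therefore applies with $\nu=1$, and gives $\E\,\psi(\cA_t)\ge rg_t^\star$. Against any single model in the list, the expected value of $g_t(\cA\setminus\cB)$ is at least $\psi(\cA)$. Summing over $t$ gives
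\begin{equation}\label{eq:gain}
\E f(\cY_T)\ge r\sum_{t=1}^T\E g_t^\star.
\end{equation}

Now fix a realization of the whole play, and hence of $g_1,\ldots,g_T$. In a separate play of the game in eq.~\eqref{eq:game}, let the attacker minimize $g_t$ at step $t$. Whatever the designer does there, its survivors $\cP_t$ satisfy $g_t(\cP_t)\le g_t^\star$. By monotonicity and submodularity,
\[
f(\cP_1,\ldots,\cP_T)\le f(\cY_T)+\sum_tf(\cP_t\mid\cY_{t-1})\le f(\cY_T)+\sum_tg_t^\star.
\]
The right side is thus at least $f^\star$ in every realization. Taking expectations and using ineq.~\eqref{eq:gain} yields $f^\star\le(1+1/r)\,\E f(\cY_T)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:lower}}

Put $\mu=\sigma m$ and $k=\beta+\mu=K\mu$, so the policy selects at most $k$ elements. Our attackers first extend the selection, by a fixed rule, to a $k$-element set $\cA$. They then \emph{spare} $\mu$ elements of $\cA$ and remove all other selected elements, of which there are at most $\beta$. If their rule finds no set to spare, they remove nothing.

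In each part, we draw a random instance, and compare the real run with an \emph{ideal run}, whose evaluations reflect only what past attacks have exposed. We may assume that the policy is defined, and respects its bounds, on every sequence of answers. A bound on the average payoff then yields a fixed instance with that bound. All limits are for $m\to\infty$.

\subsection{Proof of part 1 (long horizons)}

We construct so many sets of low rank that the attacker can use a new one each time, without disclosing a hidden resilient set. Put
\[
\tau=\lceil\ln K\rceil,\quad L=8\tau,\quad n=Lk,\quad d=\Big\lceil\frac{\mu\ln(128L)}{\ln K}\Big\rceil,\quad a=\Big\lceil\frac\mu\tau\Big\rceil,\quad b=a+d.
\]
Since $\tau\le2\ln K$ and $1+\ln2048<8.7$,
\begin{equation}\label{eq:b}
\frac b\mu\le\frac{\ln\ln K+8.7}{\ln K}+o(1).
\end{equation}
Let $Z=e^{\mu/(2\tau)}$. For small enough $\chi$, there are at most $Z$ evaluations, and at most $Z$ attacks, real or simulated.

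\paragraph*{Step 1 (a random family)} Draw $2^\mu$ batches, each consisting of $(4L)^\mu$ independent uniform $\mu$-element subsets $\cF_i$ of $\cV$. For a set $\cJ$ of indices, write $\cF_\cJ=\bigcup_{i\in\cJ}\cF_i$. Call $\cJ$ \emph{crowded for $\cX$} if $1\le|\cJ|\le2\tau$ and $|\cF_\cJ\setminus\cX|<(\mu-d)|\cJ|$.

Fix $\cX$ with $|\cX|\le(\tau+1)\mu$, and fix $\cJ$ with $1\le j=|\cJ|\le2\tau$. Expose the $j\mu$ elements of these sets one at a time. Each falls in $\cX$ or repeats an earlier element with conditional probability at most $(3\tau+1)\mu/(n-\mu)\le1/K$. Crowding requires more than $dj$ such events, so
\begin{equation}\label{eq:crowd}
\Pr(\cJ\text{ is crowded for }\cX)\le2^{j\mu}K^{-dj}\le(64L)^{-j\mu}.
\end{equation}
There are $(8L)^\mu$ indices. The sum of these bounds over all $\cJ$ is therefore at most $\sum_{j\ge1}8^{-j\mu}\le2\cdot8^{-\mu}$. In particular, with probability $1-o(1)$, no $\cJ$ is crowded for $\emptyset$. We then call the family \emph{expanding}.

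\paragraph*{Step 2 (matroids)} Following Balcan and Harvey~\cite{BH}, define for each index set $\cI$
\[
h(\cU,\cJ)=|\cU\cup\cF_\cJ|-(\mu-b)|\cJ|,\qquad
r_\cI(\cU)=\min\Big\{\mu,\ \min_{\cJ\subseteq\cI,\,|\cJ|\le\tau}h(\cU,\cJ)\Big\}.
\]
We verify that $r_\cI$ is a matroid rank function when the family is expanding. Expansion gives $h(\cU,\cJ)\ge a|\cJ|$ for $|\cJ|\le2\tau$. Thus $r_\cI$ is integer-valued and non-decreasing, and $0\le r_\cI(\cU)\le|\cU|$. The submodular inequality for $\cU$ and $\cU'$ follows from monotonicity if one of them has value $\mu$. Otherwise, let $\cJ$ and $\cJ'$ attain their values. As a coverage function minus a modular function, $h$ is jointly submodular, so
\[
r_\cI(\cU)+r_\cI(\cU')\ge h(\cU\cup\cU',\cJ\cup\cJ')+h(\cU\cap\cU',\cJ\cap\cJ').
\]
The last term is at least $r_\cI(\cU\cap\cU')$. The term before it is at least $r_\cI(\cU\cup\cU')$: this holds by definition if $|\cJ\cup\cJ'|\le\tau$, and otherwise because the term is at least $a\tau\ge\mu$.

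\paragraph*{Step 3 (the instance and the attacker)} Draw a uniform $k$-element set $\cP\subseteq\cV$, independently of the family, and let $\cI=\{i:|\cF_i\cap\cP|\le a\}$. Take $g=r_\cI$ if the family is expanding, and $g=r_\emptyset$ otherwise. In the first case, for $\cU\subseteq\cP$ and $\cJ\subseteq\cI$ with $|\cJ|\le\tau$,
\[
h(\cU,\cJ)=|\cU\setminus\cF_\cJ|+h(\emptyset,\cJ)\ge(|\cU|-a|\cJ|)+a|\cJ|=|\cU|.
\]
In both cases, then, any $m$ elements of $\cP$ have value $m$. Hence $f^\star=Tm$.

The attacker draws a uniformly random batch, and spares the first set of that batch that is contained in $\cA$. This is an attack model, and it does not depend on $\cP$.

\paragraph*{Step 4 (the ideal run)} In the ideal run, an evaluation at $\cU$ returns $r_\cK(\cU)$, where $\cK$ is the set of indices spared so far. This run is independent of $\cP$.

Some batch is drawn twice with probability at most $Z^22^{-\mu}=o(1)$, since $\tau\ge3$. A batch drawn for the first time is independent of $\cA$. Each of its sets lies in $\cA$ with probability at least $((k-\mu)/n)^\mu\ge(2L)^{-\mu}$, so none does with probability at most $\exp(-2^\mu)$. Since the spared sets are independent of $\cP$, each has its index outside $\cI$ with probability at most
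\[
\binom\mu aL^{-a}\le(e/8)^a\le e^{-\mu/\tau}=Z^{-2}.
\]
Thus, with probability $1-o(1)$, the family is expanding and every attack in the ideal run spares a set with index in $\cI$. Call this event $E$.

\paragraph*{Step 5 (comparison of the runs)} For an evaluation at $\cU$ in the ideal run, choose by a fixed rule a largest $\cY\subseteq\cU$ with $r_\cK(\cY)=|\cY|$, or $\cY=\emptyset$ if there is none. Then $|\cY|\le\mu$. On $E$, we have $\cK\subseteq\cI$, and so $g(\cU)\le r_\cK(\cU)=|\cY|$.

Suppose that $E$ holds and $g(\cU)<|\cY|$. Then $g(\cY)<|\cY|$, so $h(\cY,\cJ)<|\cY|$ for some $\cJ$ with $|\cJ|\le\tau$. Put $\cJ_1=\cJ\cap\cK$, $\cJ_2=\cJ\setminus\cK$, and $\cX=\cY\cup\cF_{\cJ_1}$. Since $h(\cY,\cJ_1)\ge|\cY|$,
\[
|\cF_{\cJ_2}\setminus\cX|-(\mu-b)|\cJ_2|=h(\cY,\cJ)-h(\cY,\cJ_1)<0.
\]
Hence $\cJ_2$ is non-empty, disjoint from $\cK$, and crowded for $\cX$.

To bound the probability of this, fix the position of the evaluation in the run, and fix $\cJ_2$. Consider a second ideal run with the same random choices, in which the attacker skips the indices in $\cJ_2$. If the first run spares no index of $\cJ_2$ before the evaluation, the two runs agree up to that point. The second run determines at most $(Z+1)^\tau$ candidates for $\cX$, one for each $\cJ_1$. They have size at most $(\tau+1)\mu$, and are independent of $(\cF_i)_{i\in\cJ_2}$. So ineq.~\eqref{eq:crowd} applies to each. Summing over the candidates, the sets $\cJ_2$, and the evaluations gives the bound
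\[
Z(Z+1)^\tau\cdot2\cdot8^{-\mu}\le2^{\tau+1}(e/8)^\mu=o(1).
\]

With probability $1-o(1)$, therefore, $E$ holds and all ideal answers equal those of $g$. The real run then coincides with the ideal run, and the reward at each step is at most $g(\cF_i)\le h(\cF_i,\{i\})=b$, for the spared index $i$. Since $g\le\mu$ always, the expected payoff is at most $T(b+o(\mu))$. Dividing by $f^\star=Tm$ and using ineq.~\eqref{eq:b} completes the proof. \hfill$\blacksquare$

\subsection{Proof of part 2 (no history, or short horizons)}

Put $P=\lfloor K/4\rfloor>K/5$, $n=2Pk$, and $b=\lceil16m/P\rceil$. Assign the elements independently and uniformly to classes $\cC_1,\ldots,\cC_P$. For $1\le t\le P$, define the truncated partition matroid rank function
\[
r_t(\cU)=\min\Big\{m,\ \sum_{i<t}\min\{|\cU\cap\cC_i|,b\}+\sum_{i\ge t}|\cU\cap\cC_i|\Big\},
\]
and let $g=r_P$. With probability $1-o(1)$, we have $|\cC_P|\ge k$, and then $f^\star=Tm$.

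Suppose first that $T\le K/10$, so that $T\le P/2$. At step $t$, the attacker looks for the first of $\cC_1,\ldots,\cC_t$ that contains at least $\mu$ elements of $\cA$, and spares the first $\mu$ of those elements. In the ideal run, the evaluations made while preparing step $t$ are answered by $r_t$. Everything the policy has seen before this step is then determined by its random bits and $\cC_1,\ldots,\cC_{t-1}$. Given these, the remaining elements are assigned independently and uniformly to at least $P/2$ classes.

If none of $\cC_1,\ldots,\cC_{t-1}$ contains $\mu$ elements of $\cA$, then at least $k/2$ elements of $\cA$ lie outside them. In that case, $|\cA\cap\cC_t|$ is binomial with mean at least $k/(2P)\ge2\mu$. By the Chernoff bound, the attacker finds a set to spare with probability at least $1-e^{-\mu/4}$. The reward is then at most $b$.

For an evaluation at $\cU$, fix a basis of $\cU$ under $r_t$; it has at most $m$ elements. We have $g(\cU)=r_t(\cU)$ unless some class $\cC_i$ with $i\ge t$ contains more than $b$ elements of this basis. That event has probability at most
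\[
P\binom mb(2/P)^b\le P(e/8)^b\le Pe^{-b}.
\]
For $\chi\le8/P$, the real and ideal runs thus agree with probability $1-o(1)$. The expected payoff is at most $T(b+o(m))$, also after conditioning on $|\cC_P|\ge k$. The ratio is at most $16/P+o(1)$, which is below $80/K$ for large $m$.

If instead the policy ignores the history, each of its selections is the output of a one-step policy with at most $e^{\chi m}$ evaluations. Let the attacker use the rule for $t=1$ at every step. The one-step bound applies to each step, on the same random instance, and linearity of expectation gives the claim for every $T$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:kalman}}

Change coordinates so that $\Sigma=I$. Then $W=I-\Phi\Phi^\top\succ0$, so $\varphi=\|\Phi\|_2<1$ and $W\succeq(1-\varphi^2)I$. Let $D$ be the block matrix with $I$ on the diagonal and $-\Phi$ directly below it. It maps $(x_1,\ldots,x_T)$ to $(x_1,w_1,\ldots,w_{T-1})$, and $\|D\|_2\le1+\varphi$. Hence $D\Gamma D^\top\succeq(1-\varphi^2)I$, and
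\[
\Gamma\succeq(1-\varphi^2)(D^\top D)^{-1}\succeq\frac{1-\varphi}{1+\varphi}\,I=\frac1\nu I.
\]
By eq.~\eqref{eq:logdet},
\[
f=\ln\det(I+H^{1/2}\Gamma H^{1/2})\ge\sum_t\ln\det\big(I+H(\cS_t)/\nu\big)\ge\frac1\nu\sum_tg(\cS_t),
\]
where the last step applies $\ln(1+x/\nu)\ge\ln(1+x)/\nu$ to each eigenvalue. The upper bound in ineq.~\eqref{eq:stat} follows from the subadditivity of $f$, since the value of $\cS_t$ alone is $g(\cS_t)$. \hfill$\blacksquare$

\end{document}
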